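\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\vb}{\mathbf b}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\bf Sparse Least-squares Regression\\ from a Short List of Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute $r$-sparse solutions of $\min_\vx\nt{A\vx-\vb}$ that compete with the rank-$k$ truncated SVD solution. A deterministic algorithm fixes $L$ supports before seeing $\vb$, and then uses the best of them. For every $r\ge k$ and every $\vb$, the residual exceeds that of the truncated SVD by at most $\gamma\nt{\vb}\nf{A-A_k}/\sigma_k(A)$, where
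\[
1/\gamma=\sqrt{r-k+1+(k-1)/L}-\sqrt{(k-1)/L}.
\]
Boutsidis and Magdon-Ismail obtained the coefficient $1+\varepsilon$ from one support of size $\lceil 9k/\varepsilon^2\rceil$. Our coefficient is optimal within an absolute constant for all $k$, $r$ and $L$, and it is exact as $L\to\infty$. In particular, $\Theta(\lceil k/(r-k+1)\rceil)$ supports chosen in advance are necessary and sufficient to match, up to a constant, the worst-case error of a support tailored to $\vb$.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$ and $\vb\in\R^m$, and consider the problem $\min_\vx\nt{A\vx-\vb}$. A standard regularized solution is $\vx_k^*=A_k^\dagger\vb$, where $A_k$ is the rank-$k$ truncated SVD of $A$. This vector is usually dense. One would like a vector $\hat\vx_r$ with at most $r$ non-zeros such that
\begin{equation}\label{eq:goal}
\nt{A\hat\vx_r-\vb}\le\nt{A\vx_k^*-\vb}+c\cdot\nt{\vb}\cdot\frac{\nf{A-A_k}}{\sigma_k(A)},
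\end{equation}
with both $r$ and $c$ small. The main theorem of Boutsidis and Magdon-Ismail~\cite{BM} achieves $c=1+\varepsilon$ with $r=\lceil 9k/\varepsilon^2\rceil$, for $0<\varepsilon<1/2$. Their algorithm is deterministic, and it selects the support without looking at $\vb$, so one selection serves all responses.

Later work leaves a gap between such \emph{oblivious} selection and \emph{supervised} selection, which chooses a new support for each $\vb$. Results on volume sampling give $c=1/\sqrt{r-k+1}$ in the supervised case (see Section~\ref{sec:related}). An oblivious support of size $r=k$, on the other hand, cannot do better than $c=\sqrt k$.

We determine how much the support must know about $\vb$ to close this gap. We fix a list of $L$ supports in advance and let $\vb$ choose among them, so the support depends on only $\log_2L$ bits of information about $\vb$. We also allow the prior knowledge that $\vb$ lies in a subspace $\cB$. The setting of~\cite{BM} is $L=1$ and $\cB=\R^m$, and supervised selection is $\dim\cB=1$. We give one bound for all these cases and show that it is tight up to a constant factor.

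\subsection{Preliminaries}
Let $\rho=\rank(A)$, let $1\le k<\rho$, and write $A_k=U_k\Sigma_kV_k\T$. Then $\vx_k^*=V_k\Sigma_k^{-1}U_k\T\vb$, so $\nt{\vx_k^*}\le\nt{\vb}/\sigma_k(A)$. For a square matrix $M$, the principal submatrix on an index set $S$ is $M_S$, and $\chi_M(x)=\det(xI-M)$. For a list of numbers $t$, the $j$th elementary symmetric polynomial is $e_j(t)$, and $t_{-i}$ is the list without its $i$th entry. We write $\partial=d/dx$. Running times count exact arithmetic operations; as in~\cite{BM}, an SVD costs $O(mn\min\{m,n\})$.

A real polynomial is \emph{stable} if it is identically zero or does not vanish when all its variables have positive imaginary part. In one variable this means real-rooted (or zero). We use three classical facts; see~\cite{Wag} for the first two and~\cite[Part V]{PS} for the third, which is due to Laguerre.
\begin{itemize}
\item[(F1)] If $B$ is symmetric and the $B_i$ are positive semidefinite, then $\det(B+\sum_iz_iB_i)$ is stable.
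\item[(F2)] Stability is preserved by $\sum_ic_i\,\partial/\partial z_i$ with all $c_i\ge0$, by setting a variable to a real value, and by limits of bounded degree. In one variable it is preserved by $1-a\partial$ for real $a$.
\item[(F3)] If $\sum_jc_jx^j$ is real-rooted, then so is $\sum_jc_jx^j/j!$.
\end{itemize}

\section{Results}
For integers $1\le q\le k\le r$ and $L\ge1$, put
\begin{equation}\label{eq:gamma}
s=r-k+1,\qquad\omega=\frac{q-1}{L},\qquad
\gamma=\frac1{\sqrt{s+\omega}-\sqrt\omega}=\frac{\sqrt{s+\omega}+\sqrt\omega}{s}.
\end{equation}
The solver first builds $L$ sparse right inverses of $V_k\T$. Given $\vb$, it applies the one that picks up the least of $A-A_k$.

\begin{framed}
\noindent{\bf Algorithm 1: Sparse regression from a list}

\smallskip\noindent{\bf Input:} $A$, a subspace $\cB\subseteq\R^m$, and $k,r,L$. Let $q=\min\{k,\dim\cB\}$.
\begin{enumerate}
\item Compute the SVD of $A$ and set $E=A-A_k$. Let $\cY\subseteq\R^k$ be a $q$-dimensional subspace containing $\Sigma_k^{-1}U_k\T\cB$.
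\item Compute $(X_1,\dots,X_L)={\sf ListSampling}(V_k,E,\cY,r,L)$, and store the $k\times k$ matrices $X_\ell\T E\T EX_\ell$.
\item On receiving $\vb\in\cB$, set $\vy=\Sigma_k^{-1}U_k\T\vb$, find the $\ell$ that minimizes $\nt{EX_\ell\vy}$, and return $\hat\vx_r=X_\ell\vy$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:upper}
Let $A\in\R^{m\times n}$, $1\le k<\rho$, $r\ge k$ and $L\ge1$. Let $\cB\subseteq\R^m$ be a non-zero subspace and $q=\min\{k,\dim\cB\}$. Without seeing $\vb$, Algorithm~1 deterministically fixes $L$ sets of at most $r$ columns. For every $\vb\in\cB$ it returns a vector $\hat\vx_r$, supported on one of these sets, with
\[
\nt{A\hat\vx_r-A\vx_k^*}\le\gamma\,\nt{\vx_k^*}\,\nf{A-A_k}.
\]
In particular, \eqref{eq:goal} holds with $c=\gamma$.

Steps 1 and 2 take $O(mn\min\{m,n\}+Lk^2rn\rho^2)$ time, and each response then takes $O(mk+Lk^2+rk)$ time. For $0<\varepsilon\le1$, a variant with $(1+\varepsilon)\gamma$ in place of $\gamma$ performs Steps 1 and 2 in time
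\[
O(mn\min\{m,n\}+n\rho k^2r/\varepsilon^2)+L\cdot\mathrm{poly}(r/\varepsilon).
\]
\end{theorem}

To compare with~\cite{BM}, take $\cB=\R^m$. By~\eqref{eq:gamma}, a given coefficient $c>0$ is reached with
\[
r=k-1+\left\lceil\frac1{c^2}+\frac2c\sqrt{\frac{k-1}{L}}\,\right\rceil
\]
non-zeros. Three cases are of particular interest (here $0<\varepsilon<1/2$).
\begin{itemize}
\item With one support of size $\lceil9k/\varepsilon^2\rceil$, the coefficient falls from $1+\varepsilon$ to at most $2\varepsilon/(5\sqrt k)$. One support of size $k+\lceil2\sqrt{k-1}\,\rceil$ already gives $c=1$.
\item With $L=\lceil 2k/\varepsilon^2\rceil$, the coefficient $1+\varepsilon$ needs only $k$ non-zeros.
\item With $L=\lceil k/s\rceil$ we have $\gamma\le(1+\sqrt2)/\sqrt s$, which is the supervised rate, for all $\vb$ at once.
\end{itemize}
No method, whatever its running time, can do substantially better.

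\begin{theorem}\label{thm:lower}
Let $1\le q\le k\le r$ and $L\ge1$, and define
\[
\gamma_-=\sqrt{\frac1s\max\Big\{1,\frac{\lfloor q/s\rfloor}{L}\Big\}}.
\]
For every $0\le c<\gamma_-$ there are a matrix $A$ and a subspace $\cB$ of dimension at most $q$ with the following property. For any $L$ sets of at most $r$ columns, there is a $\vb\in\cB$ for which~\eqref{eq:goal} fails for every vector supported on one of the sets. Moreover, $\gamma\le(\sqrt2+\sqrt3)\gamma_-$.
\end{theorem}

Thus the optimal coefficient is $\Theta(\sqrt{s+q/L}\,/s)$. When $(q-1)/(Ls)\to0$ we have $\gamma/\gamma_-\to1$, so the leading constant is optimal as well.

Theorem~\ref{thm:upper} rests on the following statement about sparse right inverses, in which $\vb$ plays no role.

\begin{lemma}\label{lem:list}
Let $V\in\R^{n\times k}$ and $E\in\R^{m\times n}$ satisfy $V\T V=I_k$ and $EV=0$. Let $\cY\subseteq\R^k$ have dimension $q\ge1$, and let $r\ge k$. Then {\sf ListSampling} returns $X_1,\dots,X_L\in\R^{n\times k}$, each with at most $r$ non-zero rows, such that $V\T X_\ell=I_k$ and
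\[
\frac1L\sum_{\ell=1}^L\nt{EX_\ell\vy}^2\le\gamma^2\,\nf{E}^2\,\nt{\vy}^2\qquad\text{for all }\vy\in\cY.
\]
\end{lemma}

\subsection{Algorithm Description}\label{sec:alg}
In the setting of Lemma~\ref{lem:list}, let $\rho=k+\rank(E)$. If $r\ge\rho$, choose a basis among the columns of $\binom{V\T}{E}$. On those columns we can solve $V\T X=I_k$, $EX=0$, because $X=V$ is a solution on all columns. We return $L$ copies of this $X$. From now on, $r<\rho$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that $\cY$ is spanned by the first $q$ coordinate vectors.

Let $t$ be the list of non-zero squared singular values of $E$. It has $\rho-k\ge s$ entries, and its sum is $\tau=\nf{E}^2$. Set
\[
F_t(x)=\sum_{j\ge0}e_j(t)\frac{x^j}{j!}.
\]
By (F3), $F_t$ is real-rooted. Its coefficients are positive, so there are numbers $a_i>0$ with
\begin{equation}\label{eq:a}
F_t^{(s-1)}(x)=e_{s-1}(t)\prod_i(1+a_ix).
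\end{equation}
The average effect of adding one support to the list will be the operator
\[
\cD=\prod_i(1-a_i\partial)=\sum_{j\ge0}(-1)^j\,\frac{e_{s-1+j}(t)}{e_{s-1}(t)}\,\frac{\partial^j}{j!}.
\]

The algorithm keeps a positive semidefinite $q\times q$ matrix $C$, the total error of the supports chosen so far. Define
\[
Z=(xI_q-C)\oplus\xi I_{k-q},\qquad M(x,\xi)=E\T E-VZV\T .
\]
For an index set $J$ with $|J|\le r$, let $p_J(x)$ be the coefficient of $\xi^{k-q}$ in
\begin{equation}\label{eq:p}
(-1)^k\sum_{S\supseteq J,\ |S|=r}\det M(x,\xi)_S .
\end{equation}
This sum has degree at most $q$ in $x$ and at most $k-q$ in $\xi$. When $q=k$ the variable $\xi$ is absent. Call a polynomial \emph{good} if it has degree exactly $q$ and all its roots are real and at most $x_0=L\gamma^2\tau$.

\begin{framed}
\noindent{\bf Algorithm 2: {\sf ListSampling}}

\smallskip\noindent Start with $C=0$. For $\ell=1,\dots,L$:
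\begin{enumerate}
\item Set $J=\emptyset$. While $|J|<r$, add to $J$ an index $i\notin J$ for which $\cD^{L-\ell}p_{J\cup\{i\}}$ is good.
\item Let $X_\ell$ minimize $\nf{EX}$ among the matrices with $V\T X=I_k$ whose rows outside $J$ vanish.
\item Add the leading $q\times q$ block of $X_\ell\T E\T EX_\ell$ to $C$.
\end{enumerate}
{\bf Return} $X_1,\dots,X_L$.
\end{framed}

We show below that a suitable index always exists, and that it can be found in $O(k^2n\rho^2)$ time. After the SVD, Algorithm~2 therefore takes $O(Lk^2rn\rho^2)$ time.

\subsection{Proofs}
\paragraph{Proof of Theorem~\ref{thm:upper} (error bound)}
Apply Lemma~\ref{lem:list} to $V=V_k$ and $E=A-A_k$. The vector $\vy=\Sigma_k^{-1}U_k\T\vb$ lies in $\cY$, and $\nt\vy=\nt{\vx_k^*}$. Since $V_k\T X_\ell=I_k$,
\[
AX_\ell\vy=U_k\Sigma_k\vy+EX_\ell\vy=A\vx_k^*+EX_\ell\vy .
\]
The smallest of the numbers $\nt{EX_\ell\vy}^2$ is at most their mean, which gives the stated bound. The triangle inequality gives~\eqref{eq:goal}. The running times are established after the proof of Lemma~\ref{lem:list}.\qed

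\paragraph{Proof of Lemma~\ref{lem:list}}
We first describe the polynomials $p_J$. We then show that the greedy step preserves goodness, and finally that the initial polynomial $\cD^Lx^q$ is good.

\begin{lemma}\label{lem:poly}
For every positive semidefinite $C$, the following hold.
\begin{itemize}
\item[(a)] $p_\emptyset=e_{s-1}(t)\,\cD\chi_C$.
\item[(b)] Suppose $|S|=r$ and $p_S$ has degree $q$. Then $V\T X=I_k$ has a solution whose rows outside $S$ vanish. Let $X$ be such a solution minimizing $\nf{EX}$, and let $N$ be the leading $q\times q$ block of $X\T E\T EX$. There is a $w>0$ with
\[
(-1)^k\det M(x,\xi)_S=w\det(Z-X\T E\T EX),\qquad p_S=w\,\chi_{C+N}.
\]
\item[(c)] The coefficients of $(-1)^qp_J(-x)$ are non-negative.
\item[(d)] If $|J|<r$ and all $c_i\ge0$, then $\sum_{i\notin J}c_i\,p_{J\cup\{i\}}$ is real-rooted or zero.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $C$. Because $EV=0$, the eigenvalues of $M(x,\xi)$ are the numbers $\lambda_i-x$, the number $-\xi$ repeated $k-q$ times, the entries of $t$, and zeros. The sum of the principal minors of order $r$ is $e_r$ of these eigenvalues. A term containing $\xi^{k-q}$ uses all copies of $-\xi$, some $q-j$ of the numbers $\lambda_i-x$, and $r-k+j$ entries of $t$. Hence
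\[
p_\emptyset(x)=\sum_j(-1)^je_{s-1+j}(t)\,e_{q-j}(x-\lambda_1,\dots,x-\lambda_q).
\]
The last factor equals $\chi_C^{(j)}(x)/j!$.

(b) The total degree of $\det M(x,\xi)_S$ is at most the rank of the rows of $V$ indexed by $S$. The monomial $x^q\xi^{k-q}$ occurs, so this rank is $k$, and $X$ exists. Let the $r-k$ columns of $K$ be a basis of the vectors $\vz$ supported on $S$ with $V\T\vz=0$. Optimality of $X$ gives $(EK)\T EX=0$. Therefore
\[
[X\ K]\T M(x,\xi)\,[X\ K]=(X\T E\T EX-Z)\oplus(K\T E\T EK).
\]
The rows of $[X\ K]$ in $S$ form an invertible matrix, and its other rows vanish. Taking determinants gives the first identity with a constant $w\ge0$. Extracting the coefficient of $\xi^{k-q}$ gives the second, and $w\neq0$ because $p_S\ne0$.

(c) We have $M(-x,-\xi)=B_0+xB_1+\xi B_2$ with $B_0,B_1,B_2$ positive semidefinite. By the Cauchy--Binet formula, its principal minors have non-negative coefficients. The coefficient of $\xi^{k-q}$ in $\det M(-x,-\xi)_S$ is $(-1)^qp_S(-x)$. Now sum over $S\supseteq J$.

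(d) By (F2), we may replace $E\T E$ by $G=E\T E+\eta(I-VV\T)$ with $\eta>0$, and let $\eta\to0$ afterwards. The null space of $G$ is the range of $V$. Let $\pi>0$ be the product of the non-zero eigenvalues of $G$. For invertible $Z$,
\[
M^{-1}=G^\dagger-VZ^{-1}V\T,\qquad\det M=(-1)^k\pi\det Z .
\]
By (F1), the polynomial
\[
P(\vz,x,\xi)=\det\begin{pmatrix}G^\dagger+\operatorname{diag}(\vz)&V\\V\T&Z\end{pmatrix}
\]
is stable. It has degree at most one in each $z_i$. Write $\partial_S=\prod_{i\in S}\partial_{z_i}$, and let $S^c$ be the complement of $S$. A Schur complement and Jacobi's identity for complementary minors give
\[
\partial_SP(0,x,\xi)=\det Z\cdot\det\big((M^{-1})_{S^c}\big)=(-1)^k\det(M_S)/\pi .
\]
The two ends are polynomials, so they also agree when $Z$ is singular. Consequently $\sum_{i\notin J}c_ip_{J\cup\{i\}}$ is a positive multiple of
\[
\partial_\xi^{\,k-q}\Big(\sum_{i=1}^n\partial_{z_i}\Big)^{r-|J|-1}\Big(\sum_{i\notin J}c_i\partial_{z_i}\Big)\partial_JP\,\Big|_{\vz=0,\ \xi=0},
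\]
which is stable by (F2).
\end{proof}

The next lemma is the interlacing-family step of Marcus, Spielman and Srivastava~\cite{MSS2}. We include a proof because some of our polynomials may have degree less than $q$.

\begin{lemma}\label{lem:step}
Fix $j\ge0$ and write $f_J=\cD^jp_J$. If $|J|<r$ and $f_J$ is good, then $f_{J\cup\{i\}}$ is good for some $i\notin J$.
\end{lemma}

\begin{proof}
For $a>0$, the operator $1-a\partial$ preserves degrees, real-rootedness, and the sign pattern in Lemma~\ref{lem:poly}(c). So every non-zero combination of the $f_{J\cup\{i\}}$ with non-negative weights has only real, non-negative roots, and its coefficient of $x^q$ is non-negative. One such combination is
\[
f_J=\frac1{r-|J|}\sum_{i\notin J}f_{J\cup\{i\}} .
\]
Let $x_1>x_0$. Since $f_J(x_1)>0$, some $g=f_{J\cup\{i\}}$ has $g(x_1)>0$. For each $\mu\ge0$, the polynomial $f_J+\mu g$ has degree $q$, has real non-negative roots, and is positive at $x_1$. Its roots vary continuously with $\mu$, so they stay in $[0,x_1)$.

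If $g$ had degree less than $q$, then $f_J+\mu g$ would have a fixed leading coefficient and bounded roots. Its value at $x_1$ would then stay bounded as $\mu\to\infty$, contradicting $g(x_1)>0$. So $g$ has degree $q$, and letting $\mu\to\infty$ shows that its roots lie in $[0,x_1]$. Finally, the same index $i$ occurs along some sequence $x_1\downarrow x_0$.
\end{proof}

We next bound how far $\cD$ can move the roots of a polynomial. For a list $t$ of at least $s$ positive numbers, define $a_i$ by~\eqref{eq:a} and put
\[
\psi(\alpha)=\sum_i\frac{a_i}{1-\alpha a_i}=\frac{F_t^{(s)}(-\alpha)}{F_t^{(s-1)}(-\alpha)} .
\]
The inequality $\psi(0)=e_s(t)/e_{s-1}(t)\le\tau/s$ is the one behind volume sampling~\cite{GS}. We show that $\psi$ remains of this order for $\alpha$ up to $s^2/(4\tau)$. This is the reason that $q/s$ supports suffice, where one might expect to need $q$.

\begin{lemma}\label{lem:psi}
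Let $t$ be any list of at least $s$ positive numbers with sum at most $\tau$. Let $s/2<\theta\le s$ and $\alpha=\theta(s-\theta)/\tau$. Then $\alpha a_i<1$ for all $i$, and $\psi(\alpha)\le\tau/\theta$.
\end{lemma}

\begin{proof}
The conclusion implies $1/a_i\ge\alpha+\theta/\tau=\theta(s+1-\theta)/\tau$. Taking $\theta=(s+1)/2$, we see that the lemma for a given $s$ yields
\begin{equation}\label{eq:roots}
\text{all roots of }F_t^{(s-1)}\text{ are at most }-(s+1)^2/(4\tau).
\end{equation}

We use induction on $s$. For $s=1$ we have $\sum_ia_i=e_1(t)\le\tau$ and $\alpha\tau<1$. Hence $\alpha a_i<1$ and
\[
\psi(\alpha)\le\frac{\tau}{1-\alpha\tau}=\frac\tau{1-\theta+\theta^2}\le\frac\tau\theta .
\]

Let $s\ge2$, $f=F_t^{(s-1)}$, and $0\le\beta<s^2/(4\tau)$. Apply~\eqref{eq:roots}, with $s-1$ in place of $s$, to $t$ and to each $t_{-i}$. All roots of $F_t^{(s-2)}$ and of $F_{t_{-i}}^{(s-2)}$ lie below $-\beta$, and by Rolle's theorem so do those of $f$. Thus $\beta a_i<1$, and all these polynomials are positive at $-\beta$.

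Expanding $e_{j-1}(t)=e_{j-1}(t_{-i})+t_ie_{j-2}(t_{-i})$, multiplying by $t_i$ and summing over $i$ gives
\[
e_1(t)\,e_{j-1}(t)=j\,e_j(t)+\sum_it_i^2\,e_{j-2}(t_{-i}).
\]
Multiply this by $x^{j-s}/(j-s)!$ and sum over $j\ge s$ to obtain
\[
e_1(t)f(x)=xf''(x)+sf'(x)+\sum_it_i^2\,F_{t_{-i}}^{(s-2)}(x).
\]
At $x=-\beta$ the last sum is positive. Also $f''/f\le(f'/f)^2$, because $f$ is real-rooted. Dividing by $f(-\beta)$, we get
\begin{equation}\label{eq:riccati}
s\,\psi(\beta)-\beta\,\psi(\beta)^2\le\tau\qquad\text{for }0\le\beta<s^2/(4\tau).
\end{equation}
In particular $\psi(0)\le\tau/s$, which settles the case $\theta=s$.

For $s/2<\theta<s$, note that $0<\alpha<s^2/(4\tau)$ and put $\zeta=\tau/\theta$. Then $s\zeta-\alpha\zeta^2=\tau$, so $s\zeta-\beta\zeta^2>\tau$ for $0\le\beta<\alpha$. By~\eqref{eq:riccati}, $\psi$ does not take the value $\zeta$ on $[0,\alpha)$. Since $\psi(0)<\zeta$, continuity gives $\psi(\alpha)\le\zeta$.
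\end{proof}

\begin{lemma}\label{lem:start}
The polynomial $\cD^Lx^q$ is good.
\end{lemma}

\begin{proof}
It is monic of degree $q$, and it is real-rooted by (F2). If $q=1$, its root is $L\psi(0)\le L\tau/s=x_0$.

For $q\ge2$ we use the barrier argument of~\cite{BSS,MSS2}. Let $p$ be real-rooted and $\Phi=p'/p$. To the right of the roots, $\Phi$ is positive, decreasing and convex. Suppose $x$ lies there, $\Phi(x)\le\alpha$, and $0<a\alpha<1$. Then $g=(1-a\partial)p=p\cdot(1-a\Phi)$ has no root in $[x,\infty)$. At $x'=x+a/(1-a\alpha)$,
\[
\frac{g'(x')}{g(x')}=\Phi(x')-\frac{a\,\Phi'(x')}{1-a\Phi(x')}\le\Phi(x')-(x'-x)\Phi'(x')\le\Phi(x)\le\alpha .
\]
So the hypothesis on $(p,x)$ passes to $(g,x')$.

Take $s/2<\theta<s$ and $\alpha=\theta(s-\theta)/\tau$. Start with the polynomial $x^q$ at the point $q/\alpha$, and apply the factors of $\cD^L$ one at a time, as Lemma~\ref{lem:psi} permits. We end at the point $q/\alpha+L\psi(\alpha)$. It lies to the right of all roots of $\cD^Lx^q$, and the logarithmic derivative there is at most $\alpha$. Hence every root is at distance at least $1/\alpha$ from it, and the largest root is at most
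\[
\frac{q-1}\alpha+L\psi(\alpha)\le L\tau\,\frac{s+\omega-\theta}{\theta(s-\theta)} .
\]
Let $u=\sqrt{s+\omega}$ and $v=\sqrt\omega>0$, and choose $\theta=u(u-v)$. Then $s-\theta=v(u-v)$, so $s/2<\theta<s$, and $s+\omega-\theta=uv$. The bound becomes $L\tau/(u-v)^2=x_0$.
\end{proof}

We can now prove Lemma~\ref{lem:list}. We claim that $\cD^{L-\ell}\chi_C$ is good after round $\ell$. For $\ell=0$ this is Lemma~\ref{lem:start}. If the claim holds after round $\ell-1$, then $\cD^{L-\ell}p_\emptyset$ is good by Lemma~\ref{lem:poly}(a). By Lemma~\ref{lem:step}, round $\ell$ reaches a set $S$ of size $r$ for which $\cD^{L-\ell}p_S$ is good. By Lemma~\ref{lem:poly}(b), $X_\ell$ exists and $p_S$ is a positive multiple of the characteristic polynomial of the updated $C$. This proves the claim. For $\ell=L$ it says that all eigenvalues of $C$ are at most $L\gamma^2\tau$, which is the assertion of Lemma~\ref{lem:list}.\qed

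\paragraph{Proof of Theorem~\ref{thm:upper} (running times)}
Only $E\T E$ matters, so after the SVD we replace $E$ by its $\rho-k$ non-zero rows in the basis of left singular vectors.

Consider a set $J$ reached by Algorithm~2. It lies in some $S$ for which $p_S$ has degree $q$. At any point with $x,\xi<0$, the matrix $M=M(x,\xi)$ is the Gram matrix of an explicit $\rho\times n$ matrix, and $\det M_S\ne0$ by Lemma~\ref{lem:poly}(b). Hence $M_J$ is positive definite. Its Schur complement in $M$ has an eigendecomposition $W\operatorname{diag}(\mu)W\T$ with at most $\rho$ terms, computable in $O(n\rho^2)$ time. By the Cauchy--Binet formula, for all $i\notin J$,
\[
\sum_{S\supseteq J\cup\{i\},\,|S|=r}\det M_S=\det M_J\cdot\sum_hW_{ih}^2\,\mu_h\,e_{r-|J|-1}(\mu_{-h}).
\]
Interpolation on a grid of $(q+1)(k-q+1)=O(k^2)$ such points gives all the $p_{J\cup\{i\}}$ in $O(k^2n\rho^2)$ time. We apply $\cD^{L-\ell}$ through its power series, truncated at order $q$. A real-rooted polynomial of degree $q$ with positive leading coefficient is good exactly when all its Taylor coefficients at $x_0$ are non-negative, and this takes $O(k^2)$ time to test. There are $Lr$ greedy steps in all, and they dominate the remaining work. The cost per response follows directly from Step~3 of Algorithm~1.

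For the faster variant, let $\delta=\varepsilon/3$ and $n'=\lceil(k+1)^2r/\delta^2\rceil$. If $n\le n'$, nothing needs to change. Otherwise we first pass to $n'$ columns by the greedy form of Maurey's sampling argument. Let $G$ consist of $V\T$ stacked on $E/\sqrt\tau$. Then $\nf G^2=k+1$ and $GG\T$ is diagonal. For each non-zero column $\vg_i$ set
\[
Y_i=(k+1)\,\vg_i\vg_i\T/\nt{\vg_i}^2-GG\T .
\]
Under the probabilities $\nt{\vg_i}^2/(k+1)$, these matrices have mean zero and mean squared Frobenius norm at most $(k+1)^2$. So we can pick $n'$ of them in turn, each increasing the squared norm of the running sum by at most $(k+1)^2$. Maintaining the required inner products takes $O(n\rho)$ time per pick. The result is a matrix $\Omega\in\R^{n\times n'}$, with one non-zero in each column, such that
\[
\nf{G\Omega}^2=k+1,\qquad\nf{G\Omega\Omega\T G\T-GG\T}\le\delta/\sqrt r .
\]
For $V'=\Omega\T V$ and $E'=E\Omega$ it follows that
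\[
\nf{{V'}\T V'-I}\le\frac\delta{\sqrt r},\qquad
\nf{E'V'}\le\frac{\delta\sqrt\tau}{\sqrt r},\qquad
\frac{\nf{E'}^2}\tau=k+1-\nf{V'}^2\le1+\delta .
\]
Let $R=({V'}\T V')^{-1/2}$, so that $\nt R^2\le1/(1-\delta)$. Apply Lemma~\ref{lem:list} to $\tilde V=V'R$, $\tilde E=E'(I-\tilde V\tilde V\T)$ and the subspace $R\cY$. From its output $\tilde X_\ell$ form $X_\ell=\Omega\tilde X_\ell R$. This matrix has at most $r$ non-zero rows, $V\T X_\ell=I_k$, and
\[
EX_\ell\vy=\tilde E\tilde X_\ell R\vy+E'V'R^2\vy .
\]
Since $\gamma\ge1/\sqrt s\ge1/\sqrt r$, every $\vy\in\cY$ satisfies
\[
\min_\ell\nt{EX_\ell\vy}\le\Big(\sqrt{\tfrac{1+\delta}{1-\delta}}+\tfrac\delta{1-\delta}\Big)\gamma\sqrt\tau\,\nt\vy\le\frac{1+\delta}{1-\delta}\,\gamma\sqrt\tau\,\nt\vy ,
\]
and $(1+\delta)/(1-\delta)\le1+\varepsilon$. The work after the SVD is $O(n\rho n'+Lk^2r{n'}^3)$.\qed

\paragraph{Proof of Theorem~\ref{thm:lower}}
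We use two examples of the same form. Let $\Pi$ be an orthogonal projector on $\R^N$ of rank $d$, where $d\le q$ and $d<N$. For $0<\delta<1$ set
\[
A_0=\Pi+\delta(I-\Pi),\qquad A=I_{k-d}\oplus A_0 .
\]
Then $\sigma_k(A)=1$ and $\nf{A-A_k}^2=\delta^2(N-d)$. Each example comes with a finite set $\cX$ of non-zero vectors in the range of $\Pi$, independent of $\delta$. Choose a linear functional $\varphi$ that vanishes on no member of $\cX$, and put
\[
\vb(\vx)=\big(\sqrt\delta\,\varphi(\vx)\one_{k-d},\ \vx\big),\qquad\cB=\{\vb(\vx):\Pi\vx=\vx\}.
\]
This subspace has dimension $d$, and the truncated SVD has zero residual on it. For a support and an $\vx\in\cX$, call the squared least residual on that support, divided by $\nt{\vb(\vx)}^2\nf{A-A_k}^2$, the \emph{ratio}. There are finitely many supports and finitely many $\vx$. So it suffices to find, for each list, an $\vx\in\cX$ for which all $L$ ratios have lower limit above $c^2$ as $\delta\to0$.

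A support that misses one of the first $k-d$ columns has residual at least $\sqrt\delta\,|\varphi(\vx)|$, so its ratio tends to infinity. Any other support uses at most $d+s-1$ columns of $A_0$. Let $\vu$ be supported on columns of $A_0$ that it omits. For every $\vz$ supported on the columns it uses, $(A_0^{-1}\vu)\T(A_0\vz-\vx)=-\vu\T\vx$. Its residual is therefore at least $|\vu\T\vx|/\nt{A_0^{-1}\vu}$. Since $\delta A_0^{-1}\to I-\Pi$, the lower limit of its ratio is at least
\begin{equation}\label{eq:ratio}
\frac{(\vu\T\vx)^2}{\nt{(I-\Pi)\vu}^2\,\nt\vx^2\,(N-d)} .
\end{equation}

\emph{The bound $1/s$.} Take $d=1$, $\Pi=\one\one\T/N$ and $\cX=\{\one\}$. Let $\vu$ be the indicator of $N-s$ omitted columns. Then~\eqref{eq:ratio} equals $(N-s)/(s(N-1))$, which tends to $1/s$ as $N$ grows.

\emph{The bound $h/(sL)$, where $h=\lfloor q/s\rfloor$.} We may assume $h>L$. Split $N=s(h+1)$ coordinates into $s$ groups of size $h+1$. Let $\Pi$ project onto the vectors that sum to zero in each group. Then $d=sh$ and $N=d+s$, so each support under consideration omits a column of $A_0$.

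For each set $Q$ of between $1$ and $L$ coordinates, define $\vx_Q$ as follows. In a group containing $j\ge1$ elements of $Q$, give these the values $+1$ and $-1$ alternately. Give the other $h+1-j$ coordinates the common value that makes the sum zero. Groups that miss $Q$ get zeros. Since $j(h+1-j)\ge h$, a group with $j\ge1$ contributes at most $j+1/(h+1-j)\le j(h+1)/h$ to the squared norm. Thus $\nt{\vx_Q}^2\le L(h+1)/h$. Let $\cX$ consist of all the $\vx_Q$.

Given a list, choose $Q$ to contain an omitted column of each support under consideration. For such a support, let $\vu$ be the coordinate vector of that column. Then $|\vu\T\vx_Q|=1$ and $\nt{(I-\Pi)\vu}^2=1/(h+1)$, so~\eqref{eq:ratio} is at least $h/(sL)$.

Finally, let $\kappa=\omega/s$ and $\nu=\max\{1,h/L\}$. Then $\kappa\le(h+1)/L\le2\nu$, and so $\gamma\sqrt s=\sqrt{1+\kappa}+\sqrt\kappa\le(\sqrt3+\sqrt2)\sqrt\nu$.\qed

\section{Related work}\label{sec:related}
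\paragraph{One oblivious support}
The proof in~\cite{BM} combines a structural inequality with the dual-set sparsification of~\cite{BDM}. Chkifa, Dolbeault, Krieg and Ullrich~\cite[Theorem 3]{CDKU} recently strengthened that sparsification. Inserted into the argument of~\cite{BM}, their theorem replaces $c\,\nf{A-A_k}$ in~\eqref{eq:goal} by
\[
\frac{\sqrt r\,\sigma_{k+1}(A)+\nf{A-A_{k+1}}}{\sqrt r-\sqrt{k-1}} .
\]
For $L=1$ and $q=k$, Theorem~\ref{thm:upper} has the same denominator and the numerator $\nf{A-A_k}$, which is never larger and can be smaller by a factor $\sqrt r$. For $r\ge2k$ the order $c=O(1/\sqrt r)$ is not new: it follows by using~\cite{CDKU} at a larger rank. For $r=k$, Osinsky's method~\cite{Osi} gives $c=\sqrt k$, which is better than our constant for $L=1$ by a factor of less than two.

\paragraph{A support for each response}
Belhadji, Bardenet and Chainais~\cite{BBC} computed the expected squared residual of a fixed target under volume sampling. With the inequality of Guruswami and Sinop~\cite{GS}, their formula gives $c=1/\sqrt s$. The greedy conditioning method of Shu~\cite{Shu} finds such a support deterministically. The case $q=1$ of Theorem~\ref{thm:upper} recovers this bound. Our first lower-bound example adapts the familiar one for column selection~\cite{DV,BDM}.

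\paragraph{Interlacing polynomials}
The method of proof comes from~\cite{BSS,MSS2}. The closest use of it is by Cai, Xu and Xu~\cite{CXX}, who bound the spectral error of one column subset, for an arbitrary target matrix, by the largest root of an expected polynomial under volume sampling. For $L=1$, our selection rule is essentially a limiting case of theirs. The ingredients added here are the identity in Lemma~\ref{lem:poly}(a), which lets the selection be repeated, and the estimate in Lemma~\ref{lem:psi}. In the language of~\cite{MSSF}, each round performs a finite free convolution.

\paragraph{Several supports}
Averages over column subsets appear in the ensemble Nystr\"om method~\cite{KMT}. One can also apply the sparsification of positive semidefinite sums by de Carli Silva, Harvey and Sato~\cite{CHS} to the volume sampling distribution. This shows that $O(q/\varepsilon^2)$ supports give $c=(1+\varepsilon)/\sqrt s$. Theorem~\ref{thm:upper} needs only $O(\lceil q/(s\varepsilon^2)\rceil)$ supports, finds them in polynomial time, and covers all shorter lists. We know of no earlier tight trade-off between sparsity, error and the number of supports.

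\section{Numerical illustration}
The table evaluates formula~\eqref{eq:gamma} for $q=k=20$, the rank used in the experiment of~\cite{BM}. The entries are worst-case guarantees, not measured errors.
\begin{center}
\begin{tabular}{c|cccc}
 & $L=1$ & $L=4$ & $L=19$ & $L\to\infty$\\\hline
$r=20$ & 8.831 & 4.577 & 2.414 & 1.000\\
$r=30$ & 0.894 & 0.559 & 0.406 & 0.302\\
$r=60$ & 0.295 & 0.218 & 0.182 & 0.156\\
$r=200$ & 0.102 & 0.087 & 0.080 & 0.074
\end{tabular}
\end{center}
At this rank, the theorem of~\cite{BM} requires $r>720$ and gives a coefficient above $1$. By Theorem~\ref{thm:lower}, the last column cannot be improved even with full knowledge of $\vb$.

\section{Concluding Remarks}
Up to a constant factor, the cost of choosing supports before the response is governed by the single number $q/(L(r-k+1))$. When it is small the cost vanishes, and when it is large the error grows like its square root.

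Two questions remain. Our bounds differ by a factor of at most $\sqrt2+\sqrt3$, and we have not determined the exact constant when $q/(L(r-k+1))$ stays away from zero. Also, our preprocessing is slower than that of~\cite{BM}, although the faster variant has the same leading SVD term when $r$, $L$ and $\varepsilon$ are fixed. Can each support in the list be found in $O(mnr)$ time?

\end{document}
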